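\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Framework}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Global Convergence at the Interpolation Threshold:\\ One Parameter per Real Label Suffices on Worst-Case Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
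\maketitle

\begin{abstract}
A neural network needs at least $nc$ parameters to fit $n$ arbitrary labels in $\R^c$. How many more does it need before gradient descent provably finds the fit? We show that a vanishing fraction is enough. Consider a fully connected network with ReLU, softplus, GELU, SiLU, sigmoid or tanh activation, whose widths are at least polylogarithmic and do not grow too abruptly. Suppose that it has $(1+\theta)nc$ weights above its first few layers. We construct a random initialization, drawn without seeing the data, from which gradient descent on all parameters converges to zero squared loss at a linear rate, in polynomial time. This holds with high probability for every set of separated inputs, and for all bounded labels at once. In particular, constant depth, $(1+o(1))nc$ parameters and $(2+o(1))\sqrt{nc}$ neurons suffice, and both leading constants are optimal. Earlier guarantees with a nearly linear number of parameters lose constant or logarithmic factors, and need random inputs or a layer of width $n$. Our initialization is structured, and we show that the standard Gaussian one cannot replace it in our Jacobian bound for ReLU.
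\end{abstract}

\section{Introduction}\label{sec_intro}

Training a deep network is a non-convex problem, yet gradient methods fit arbitrary labels once the network is large enough. \citet{NTvD} explain this through a composite formulation of the training problem. They prove convergence to a global minimum under the assumption that a linearized system, with $nc$ equations in the $d$ parameters, has a bounded approximate solution at every iterate. They show that this system has full rank for a sigmoid network with $n$ hidden neurons, suggest that $d\gg nc$ and distinct inputs should suffice in general, and call for further study of the assumption. \citet[Questions Q1 and Q2]{MZ} ask the sharp form of the question. Is the parameter count the true threshold for interpolation? Which architectures attain it? Can gradient descent find the interpolating network efficiently?

We answer these questions for worst-case data, provided that the initialization may be designed. The threshold is $nc$, with leading constant one. It is attained by deep networks of almost any shape, and gradient descent reaches it in polynomial time.

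{\bf Representation.} For a training set $\{(x^{(i)},y^{(i)})\}_{i=1}^n$ we study the problem of \citet{NTvD},
\begin{equation}\label{eq_problem}
\min_{w\in\R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n\phi_i(h(w;i))\Big\},
\end{equation}
where $h(w;i)\in\R^c$ is the output of a fully connected network on $x^{(i)}$ and $\phi_i$ is a convex loss. The number $d$ counts every weight and every bias. There is no frozen layer, feature map, skip connection or subtracted reference network. The inputs are only required to be bounded and $\delta$-separated. They may, for instance, all lie on a line.

{\bf Algorithmic Framework.} The optimizer is gradient descent with a single constant step size. What is new is the starting point. A small fraction of the neurons computes random hash values of the input. Each other neuron reads one hash value, and the weights between these neurons start at zero. To first order, these weights then act as the entries of a large collection of hash tables. The initial output vanishes without any neuron being duplicated, so almost every parameter contributes a separate direction to the Jacobian.

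{\bf Convergence Analysis.} The main step is a lower bound on the smallest singular value of this Jacobian when it is almost square. Its rows are only $4$-wise independent, and its columns are strongly dependent. We prove a general lemma on sums of random positive semidefinite matrices that reaches the sharp threshold using only their first two moments. A perturbation bound that is polynomial in the depth then controls the whole trajectory.

{\bf Contributions and Outline.}
\begin{itemize}
\item With $(1+\theta)nc$ weights, the Jacobian has full row rank and polynomial condition number on a ball around our initial point (Theorem~\ref{thm_jacobian}). The separation $\delta$ affects the architecture only through $\log(1/\delta)$.
\item Gradient descent reaches squared loss $\varepsilon$ in $\mathrm{poly}\cdot\log(1/\varepsilon)$ iterations. The framework of \citet{NTvD} needs $O(\log\log(1/\varepsilon))$ iterations, with no assumption on its iterates. Other smooth convex losses, including cross-entropy, are minimized in polynomial time (Theorem~\ref{thm_convergence}).
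\item The numbers of parameters and of neurons are optimal up to a factor $1+o(1)$. The admissible shapes range from constant depth to polylogarithmic width (Corollary~\ref{cor_shapes} and Proposition~\ref{prop_lower}).
\end{itemize}
These results determine how many parameters gradient descent needs. They do not describe training from the usual Gaussian initialization, and the exponents in our polynomial and polylogarithmic bounds are large.

Section~\ref{sec_related} reviews earlier work and Section~\ref{sec_background} fixes notation. Section~\ref{sec_framework} presents the initialization and the assumptions, and Section~\ref{sec_results} states the results. The Appendix contains complete proofs.

\section{Related Work}\label{sec_related}

\textbf{Global Convergence for Neural Networks.}
For deterministic data, the standard guarantees for deep networks need a layer with at least $n$ neurons. The width is a large polynomial in $n$ in \citep{ALS,Du,ZG}. With a tailored initialization, one layer of width $n$ is enough \citep{NM,Ng21}. \citet{KH} combine such a layer with narrow ones and use $\tilde O(nc)$ parameters. The recent analysis of Langevin dynamics by \citet{Tsipory} also needs width above $n$. \citet{Chatterjee} allows narrow networks but assumes linearly independent inputs.

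\textbf{Minimal Over-Parameterization.}
For random high-dimensional inputs, two-layer networks need only $n\,\mathrm{polylog}(n)$ parameters \citep{Daniely,MZ}. \citet{GWZ} lose only a constant factor, for polynomial activations and randomly perturbed inputs. The closest work to ours is that of \citet{BAM}. They train deep smooth networks in which the number of weights between the last two hidden layers is much larger than $n\log^8n$. Their inputs are independent, satisfy Lipschitz concentration, and have dimension at least of order $\sqrt n$. Their initialization is also designed: it duplicates the last hidden layer and enlarges the output weights. We remove the randomness of the inputs, the condition on their dimension and the logarithms, and we obtain the optimal constant. When $d$ is proportional to $n$, \citet{BP} compute the limiting eigenvalue distribution of the two-layer tangent kernel for random inputs. This does not control the smallest eigenvalue.

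\textbf{Memorization without Training.}
Networks with $O(n)$ parameters and $O(\sqrt n)$ neurons can represent $n$ real labels \citep{Huang,YSJ}. These constructions compute the weights from the data and lose a constant factor. For two layers and generic inputs, \citet{MT} come within a factor of about two. Discrete labels are a different problem, for which $\tilde O(\sqrt n)$ parameters of very high precision suffice \citep{VYS,YY}.

\textbf{Borrowed Ideas.}
Enlarging an output that vanishes at initialization is the lazy training device of \citet{COB}, and the path length argument for convergence is standard \citep{OS}. \citet{AS} place circuits in the initial weights to make gradient methods emulate algorithms, at a polynomial cost in size. Storing values as a solution of a hashed linear system is the idea behind retrieval data structures \citep{DP}, and trainable hash tables are used in practice \citep{Mueller}. \citet{CDDR} bound the singular values of almost square sparse embeddings, which do not have the product structure that arises here. Lemma~\ref{lem_general} combines the leave-one-out identity behind the Marchenko--Pastur law \citep{BS} with the matrix exponential method of \citet{AW}.

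\section{Background}\label{sec_background}

\textbf{Deep Learning Representation.}
The network has input dimension $n_0$, hidden widths $n_1,\dots,n_L$ and $c$ outputs. Its pre-activations on $x^{(i)}$ are
\[
z^{(1)}=W^{(1)}x^{(i)}+b^{(1)},\qquad z^{(l)}=W^{(l)}\sigma(z^{(l-1)})+b^{(l)}\quad(2\le l\le L+1),
\]
and $h(w;i)=z^{(L+1)}$. The vector $w\in\R^d$ lists all entries of all $W^{(l)}$ and $b^{(l)}$. We stack the outputs into $h(w)\in\R^{nc}$ and write $H(w)\in\R^{nc\times d}$ for the Jacobian of $h$.

\textbf{Loss Functions.}
The squared loss is $\phi_i(z)=\frac12\|z-y^{(i)}\|^2$. For one-hot labels, the cross-entropy loss is $\phi_i(z)=-\langle y^{(i)},\log\mathrm{softmax}(z)\rangle$. Both are convex and have $1$-Lipschitz gradients.

\textbf{Notation.}
Norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $s_{\min}(H)=\lambda_{\min}(HH^T)^{1/2}$. A \emph{hash function} is a random map $u:[n]\to[k]$ whose values at any four or fewer distinct points are independent and uniform. The letter $C$ and the exponent in $N^{O(1)}$ denote constants that depend only on $\sigma$. They may change from line to line.

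\section{New Initialization Framework}\label{sec_framework}

\subsection{Key Insight}

We want an initial point at which the output vanishes and the Jacobian has rank close to $d$. The usual way to make the output vanish is to duplicate neurons with opposite output weights, and this halves the rank. We avoid the loss by making the inputs of the neurons discrete.

Take ReLU, and suppose that the previous layer provides an integer $u\in[k]$. Form a \emph{group} of $k$ neurons with outputs $(2u-2r+1)_+$, $r\in[k]$. For every $u\in[k]$,
\begin{equation}\label{eq_cancel}
\tfrac12(2u-1)_++\sum_{r=2}^k(-1)^{r-1}(2u-2r+1)_+=\tfrac12 .
\end{equation}
With these nonzero output weights the group contributes a constant, which a bias removes. Nevertheless, the $k$ outputs form a basis of the functions on $[k]$, and so do the $k$ derivatives $\one[u\ge r]$. Sigmoidal activations satisfy a similar identity.

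Now take groups $v'$ and $v$ in consecutive layers, driven by hash functions $u_{v'}$ and $u_v$. The derivative of the output with respect to a weight between them is an output of $v'$ times a derivative of $v$. To first order, these $k^2$ weights can therefore add any function of the pair $(u_v(i),u_{v'}(i))$ to the output. Functions of one variable are shared with other pairs of groups, which leaves $(k-1)^2$ directions that belong to this pair alone. Their Gram matrix on the data is $Q_v\circ Q_{v'}$, where
\begin{equation}\label{eq_Q}
Q_v(i,j)=k\,\one[u_v(i)=u_v(j)]-1 .
\end{equation}
If $k$ is much larger than the number of neurons needed to compute one hash function, almost no weight is wasted. This leads to Framework~\ref{framework}, whose weights are specified in Appendix~\ref{app_thm1}.

\begin{algorithm}[ht]
\caption{Hashed initialization with scales $N$ and $\alpha$}\label{framework}
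\begin{algorithmic}[1]
\STATE In the first layers, project the input on a random direction and extract its leading binary digits.
\STATE Divide almost all neurons of each later layer into groups of size $k$.
\STATE Drive each group by an independent hash of the digits, computed by spare neurons.
\STATE Connect each group to one output, with alternating weights as in \eqref{eq_cancel}.
\STATE Set all other weights to zero. Multiply the output layer by $\alpha$ and return the result $w^{(0)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}

\begin{assumption}[Data]\label{ass_data}
For some $\delta\in(0,1]$, we have $\|x^{(i)}\|\le1$ for all $i$ and $\|x^{(i)}-x^{(j)}\|\ge\delta$ for all $i\ne j$.
\end{assumption}

\begin{assumption}[Activation]\label{ass_act}
The function $\sigma$ is locally Lipschitz. After replacing it by $a\sigma+b$ for some $a\neq0$ and $b$, one of the following holds.
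\begin{itemize}
\item[(R)] On $|z|\ge1$ it is $C^2$, and $\sigma(z)-z_+$ and its first two derivatives are $O(e^{-|z|/2})$.
\item[(S)] It is $C^2$ on $\R$, with $\sigma(0)=\frac12$ and $\sigma'(0)\ne0$. On $|z|\ge1$, $\sigma(z)-\one[z>0]$ and its first two derivatives are $O(e^{-|z|/2})$.
\end{itemize}
\end{assumption}

ReLU, softplus, GELU and SiLU satisfy (R). The logistic sigmoid and tanh satisfy (S). For a slack $\theta\in(0,1]$, put
\[
\Lambda=\Big\lceil\log_2\frac{100\,nc}{\delta\theta}\Big\rceil,\qquad m=\min_{1\le l\le L}n_l,\qquad L_0=4+\Big\lceil\frac{10\Lambda}{\log_2m}\Big\rceil .
\]

\begin{assumption}[Architecture]\label{ass_arch}
For a sufficiently large constant $C_0=C_0(\sigma)$, we have $m\ge(c\Lambda/\theta)^{C_0}$ and $n_l\le m^{1/10}n_{l-1}$ for $2\le l\le L$. Moreover,
\begin{equation}\label{eq_count}
P:=\sum_{l=L_0+1}^{L}n_{l-1}n_l\ \ge\ (1+\theta)\,nc .
\end{equation}
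\end{assumption}

The number $L_0$ of uncounted layers is always $O(\Lambda)$. It is $O(1)$ when $m\ge n^{\Omega(1)}$ and $c/(\delta\theta)\le n^{O(1)}$. All three assumptions can be checked before training.

\section{Algorithms and Convergence Results}\label{sec_results}

\subsection{Conditioning at the threshold}

A sum of matrices of ranks $b_t$ can be invertible only if $\sum_tb_t\ge n$. The first lemma gives moment conditions under which this count is almost sufficient.

\begin{lemma}\label{lem_general}
Let $\vartheta\in(0,1]$, $\kappa\ge1$ and $\Lambda\ge\log(6n/\vartheta)$. Let $M_1,M_2,\dots$ be finitely many independent positive semidefinite $n\times n$ matrices with $\rank M_t\le b_t$ and $\E M_t=b_tI$, where $1\le b_t\le\mu$ and $b:=\sum_tb_t\ge(1+\vartheta)n$. Suppose that every fixed $0\preceq A\preceq I$ satisfies
\begin{align}
\E\tr(M_tAM_tA)&\le b_t\,\tr A\,(\tr A+\mu),\label{eq_mom1}\\
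\E[M_tAM_t]&\preceq \kappa\,b_t\,(\tr A+\mu)\,I.\label{eq_mom2}
\end{align}
If $\mu\le\vartheta^2b/(10^6\kappa^2\Lambda^3)$, then with probability at least $1-2e^{-2\Lambda}$ the sum $S=\sum_tM_t$ satisfies
\[
\lambda_{\min}(S)\ge\frac1{16\max\{1,\|S\|\}} .
\]
\end{lemma}

We apply it to the graph whose vertices are groups and whose edges are hash tables.

\begin{lemma}\label{lem_hash}
Let $\vartheta\in(0,1]$, $k\ge2$, $\Lambda\ge\log(50n/\vartheta)$ and $q\ge Ck^5\Lambda^{10}/\vartheta^5$, with $C$ a large absolute constant. Consider a bipartite graph with edge set $\mathcal E$ in which every non-isolated left vertex has degree between $q$ and $|\mathcal E|/q$. Give the vertices independent hash functions $u_v:[n]\to[k]$, and define $Q_v$ by \eqref{eq_Q}. If $p:=(k-1)^2|\mathcal E|\ge(1+\vartheta)n$, then with probability at least $1-\vartheta$,
\[
\lambda_{\min}\Big(\sum_{vv'\in\mathcal E}Q_v\circ Q_{v'}\Big)\ge\frac1{16np}.
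\]
\end{lemma}

\begin{theorem}\label{thm_jacobian}
Suppose that Assumptions~\ref{ass_data}--\ref{ass_arch} hold, and let $N\ge nd/(\delta\theta)$. Put $K=N^{C_1}$ for a large constant $C_1=C_1(\sigma)$, and $\alpha=K^{10}$. The law of the point $w^{(0)}$ in Framework~\ref{framework} depends only on the architecture and on $\sigma,n,\delta,\theta,N$. With probability at least $1-\theta$, the following holds. We have $\|w^{(0)}\|\le\alpha K$ and $\|h(w^{(0)})\|\le1$. The map $h$ is $C^2$ on the ball $\mathcal B=\{w:\|w-w^{(0)}\|\le1/K\}$, and for all $w,w'\in\mathcal B$,
\begin{equation}\label{eq_jac}
s_{\min}(H(w))\ge\frac{\alpha}{K},\qquad\|H(w)\|\le\alpha K,\qquad\|H(w)-H(w')\|\le\alpha K\|w-w'\| .
\end{equation}
\end{theorem}

\subsection{Convergence to a global solution}

We consider two algorithms, both of which update all $d$ parameters. The first is gradient descent,
\[
w^{(t+1)}=w^{(t)}-\eta\nabla F(w^{(t)}).
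\]
The second is Framework~1 of \citet{NTvD}, with unit rates and the minimum norm solution of its subproblem. For the squared loss with stacked labels $y$, this is the Gauss--Newton iteration
\begin{equation}\label{eq_gn}
w^{(t+1)}=w^{(t)}-v^{(t)},\qquad v^{(t)}=H(w^{(t)})^{+}\big(h(w^{(t)})-y\big).
\end{equation}

\begin{theorem}\label{thm_convergence}
Suppose that Assumptions~\ref{ass_data}--\ref{ass_arch} hold. Let $B\ge1$ and $N\ge ndB/(\delta\theta)$, and let $K,\alpha,w^{(0)}$ be as in Theorem~\ref{thm_jacobian}. With probability at least $1-\theta$, the following statements hold simultaneously for all the labels and losses that they mention.
\begin{itemize}
\item[(a)] For the squared loss with $\max_i\|y^{(i)}\|\le B$, gradient descent with $\eta=n/(\alpha K)^2$ converges to a point with $F=0$, and
\[
F(w^{(t)})\le e^{-t/K^4}F(w^{(0)})\qquad\text{for all }t\ge0 .
\]
\item[(b)] For the same loss, every $v^{(t)}$ in \eqref{eq_gn} solves the linearized system exactly and has norm at most $1$. Moreover, $F(w^{(t)})\le2^{-2^t}$ for all $t\ge1$.
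\item[(c)] Let each $\phi_i$ be convex with $1$-Lipschitz gradient and $\|\nabla\phi_i(0)\|\le B$. Gradient descent with $\eta=1/(32\alpha^2K^9)$ satisfies
\[
\min_{t\le256K^{14}}F(w^{(t)})\le\frac1n\sum_{i=1}^n\min_{\|z\|\le B}\phi_i(z)+\frac1N .
\]
\end{itemize}
\end{theorem}

\begin{remark}
With the smallest admissible $N$, part (a) gives loss $\varepsilon$ after $(ndB/(\delta\theta))^{O(1)}\log(2/\varepsilon)$ gradient computations. For cross-entropy, part (c) with $B=\log(2c/\varepsilon)$ and $N=2ndB/(\delta\theta\varepsilon)$ gives loss at most $\varepsilon$. In neither case does the size of the network depend on $\varepsilon$.
\end{remark}

\subsection{Sharpness}

\begin{corollary}\label{cor_shapes}
Under Assumptions~\ref{ass_data} and~\ref{ass_act}, Theorems~\ref{thm_jacobian} and~\ref{thm_convergence} apply in the following cases.
\begin{itemize}
\item[(a)] \emph{Every trade-off between width and depth.} All hidden widths equal $m\ge\max\{n_0,(c\Lambda/\theta)^{C_0}\}$, the depth is $L\ge8(L_0+1)/\theta$, and $d\ge(1+2\theta)nc$.
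\item[(b)] \emph{Constant depth.} Fix $c$ and $a\ge1$, and let $\delta\ge n^{-a}$, $n_0\le\sqrt n$ and $n$ large. For some $\gamma=\gamma(\sigma)>0$ and $\theta=n^{-\gamma}$, the theorems apply to a network of depth $O(a)$ with
\[
d=nc+O(n^{1-\gamma})\qquad\text{and}\qquad\sum_{l=1}^Ln_l=(2+o(1))\sqrt{nc}.
\]
\end{itemize}
\end{corollary}

In parts (b) and (c) below, the Jacobian at a kink of ReLU is computed with $\sigma'(0)=0$.

\begin{proposition}\label{prop_lower}
\begin{itemize}
\item[(a)] Let $\sigma$ be locally Lipschitz and $U=\sum_{l=1}^Ln_l$. Suppose that $d<nc$, or that the inputs are collinear and $U^2/4+(c+2)U+c<nc$. Then for almost every $y\in\R^{nc}$, no $w$ satisfies $h(w)=y$.
\item[(b)] Consider a ReLU network of width $m\geq 2$, with $2^m\ge2nmL$. Let the biases be zero and the weight matrices independent, each with i.i.d.\ centered Gaussian entries. If the inputs lie on a line that misses the origin, then $\E\rank H\le6cmL$.
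\item[(c)] Consider a ReLU network and let $n\delta\le1$. For every law of $w$, there are inputs satisfying Assumption~\ref{ass_data} on which $\rank H(w)\le2c$ with probability at least $1-n\delta\prod_{l=1}^L(n_l+1)$.
\end{itemize}
\end{proposition}

Part (a) is the classical dimension count. It shows that both leading constants in Corollary~\ref{cor_shapes}(b) are optimal. Part (b) is a form of the observation of \citet{HR} that random ReLU networks have few linear pieces along a line. At the standard initialization, full rank on worst-case data requires $\Omega(n)$ neurons, however many parameters they carry. Part (c) shows that full rank requires depth of order $\log(1/(n\delta))/\log m$ at width $m$, which explains the form of $L_0$.

\section{Further Discussion and Conclusions}

The condition $d\ge nc$ is necessary for fitting arbitrary real labels. We have shown that, up to a factor $1+o(1)$, it is also sufficient for gradient descent to fit them in polynomial time. Neither non-convexity nor worst-case inputs cost anything in the leading order, and the parameters may be arranged in almost any shape. The solvability of the linearized system, which \citet{NTvD} assume along the trajectory, becomes a consequence of the parameter count.

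Our networks stay close to a designed initial point, and they only memorize: hashing destroys the geometry of the inputs, so we make no claim about generalization. We do not know whether a polynomial time method can reach the constant one from independent Gaussian weights. Proposition~\ref{prop_lower}(b) excludes, for ReLU, any proof based on full rank at initialization. We also do not know whether the lower bound on the width can be made independent of $n$.

\appendix
\section*{\Large Appendix}

\section{Useful Results}

We use the following classical facts \citep{BLM,Bhatia}.
\begin{itemize}
\item \emph{McDiarmid's inequality.} Let $f$ be a function of independent variables that changes by at most $b_t$ when the $t$-th variable changes. Then each of $\Prob(f-\E f\ge s)$ and $\Prob(f-\E f\le-s)$ is at most $\exp(-2s^2/\sum_tb_t^2)$. For sums this is Hoeffding's inequality.
\item \emph{Schur's product theorem.} If $A,A'\succeq0$, then $A\circ A'\succeq0$. Also, $\rank(A\circ A')\le\rank A\cdot\rank A'$.
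\item \emph{The Golden--Thompson inequality.} For symmetric $A,A'$, we have $\tr e^{A+A'}\le\tr(e^Ae^{A'})$. By induction, independent symmetric matrices $X_t$ of size at most $n$ satisfy
\begin{equation}\label{eq_AW}
\E\tr\exp\Big(\sum_tX_t\Big)\le n\prod_t\|\E e^{X_t}\| .
\end{equation}
\end{itemize}

\section{Proofs of Lemmas}

\subsection*{Proof of Lemma~\ref{lem_general}}

Since $b_t\le\mu\le\vartheta b/8$, we can split the indices into sets $I_1$ and $I_2$ with
\[
\sum_{t\in I_1}b_t\ge(1-\vartheta/4)b\ge(1+\vartheta/2)n,\qquad\sum_{t\in I_2}b_t\ge\vartheta b/8 .
\]
Let $S_1$ and $S_2$ be the corresponding sums. We show that $S_1$ has few small eigenvalues, and that $S_2$ is large on their eigenvectors.

\emph{Step 1: few small eigenvalues.} Put $R=\mu(\mu I+S_1)^{-1}$ and $\Phi=\tr R$. For $t\in I_1$, let $R_t$ and $\Phi_t$ be the same quantities with $S_1-M_t$ in place of $S_1$. Then $0\preceq R\preceq R_t\preceq I$ and $\rank(R_t-R)\le b_t$, so
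\begin{equation}\label{eq_diff}
\Phi_t-b_t\le\Phi\le\Phi_t .
\end{equation}
Let $X_t=\mu^{-1}M_t^{1/2}R_tM_t^{1/2}$. The Woodbury identity gives
\[
n\ge\tr\big(S_1(\mu I+S_1)^{-1}\big)=\sum_{t\in I_1}\tr\big(X_t(I+X_t)^{-1}\big).
\]
Write $\E_t$ for the expectation over $M_t$, which is independent of $R_t$. We have $\E_t\tr X_t=b_t\Phi_t/\mu$, and \eqref{eq_mom1} gives $\E_t\tr X_t^2\le b_t\Phi_t(\Phi_t+\mu)/\mu^2$. Apply Cauchy--Schwarz to $x=\sqrt{x/(1+x)}\sqrt{x(1+x)}$, summed over the eigenvalues of $X_t$ and averaged over $M_t$. This yields
\[
\E_t\tr\big(X_t(I+X_t)^{-1}\big)\ge\frac{(\E_t\tr X_t)^2}{\E_t\tr X_t+\E_t\tr X_t^2}\ge\frac{b_t\Phi_t}{\Phi_t+2\mu}.
\]
Summing over $t$ and using $\Phi_t\ge\Phi$, we obtain $\E[\Phi/(\Phi+2\mu)]\le1/(1+\vartheta/2)$. By Markov's inequality,
\[
\Prob(\Phi\ge8\mu/\vartheta)\le\frac{1+\vartheta/4}{1+\vartheta/2}\le1-\frac\vartheta6 .
\]
Let $s=\sqrt{\mu b\Lambda}$. The bound on $\mu$ implies $s\ge8\mu/\vartheta$. By \eqref{eq_diff}, $\sum_t b_t^2\le\mu b$ and McDiarmid's inequality, each one-sided deviation of $\Phi$ by $s$ has probability at most $e^{-2\Lambda}<\vartheta/6$. Hence $\E\Phi\le8\mu/\vartheta+s\le2s$, and $\Phi\le3s$ with probability at least $1-e^{-2\Lambda}$.

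Let $\Pi$ be the spectral projector of $S_1$ for the interval $[0,1)$. Since $\mu\ge1$, each eigenvalue in this interval contributes at least $1/2$ to $\Phi$. On the event above we therefore have $\tr\Pi\le6s$.

\emph{Step 2: the remaining directions.} Condition on such an $S_1$. If $\Pi=0$ we are done. Otherwise, for $t\in I_2$ let $Y_t$ be $\Pi M_t\Pi$ acting on the range of $\Pi$, and put $\nu=7\kappa s\ge1$. Then $\E Y_t=b_tI$, and \eqref{eq_mom2} with $A=\Pi$ gives $\E Y_t^2\preceq b_t\nu I$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\|\E e^{-Y_t/\nu}\|\le e^{-b_t/(2\nu)}$. By \eqref{eq_AW} and Markov's inequality,
\[
\Prob\Big(\lambda_{\min}\Big(\sum_{t\in I_2}Y_t\Big)<1\Big)\le e\,n\exp\Big(-\frac{\vartheta b}{112\kappa s}\Big)\le e\,n\,e^{-4\Lambda}\le e^{-2\Lambda}.
\]
The middle inequality uses the bound on $\mu$.

\emph{Step 3: combination.} Suppose that both steps succeed. Put $\rho=\max\{1,\|S\|\}$, and let $z$ be a unit vector. If $\|(I-\Pi)z\|^2\ge1/(16\rho)$, then $z^TS_1z\ge1/(16\rho)$, because $S_1\succeq I-\Pi$. Otherwise,
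\[
\|S_2^{1/2}z\|\ge\|\Pi z\|-\sqrt\rho\,\|(I-\Pi)z\|\ge\tfrac34-\tfrac14 .
\]
In both cases $z^TSz\ge1/(16\rho)$. \qed

\subsection*{Proof of Lemma~\ref{lem_hash}}

Choose $e(1),\dots,e(k)\in\R^{k-1}$ with $\langle e(u),e(u')\rangle=k\one[u=u']-1$. These are the vertices of a regular simplex. For uniform $u$ we have $\E e(u)=0$ and $\E e(u)e(u)^T=I$. The matrix $Q_v$ is the Gram matrix of the vectors $e(u_v(i))$. For a non-isolated left vertex $v$, put
\[
G_v=\sum_{v'\sim v}Q_{v'},\qquad D_v=(k-1)\deg v,\qquad M_v=Q_v\circ G_v,\qquad b_v=(k-1)D_v .
\]
The matrix in the lemma is $\sum_vM_v$. We have $M_v\succeq0$, $\rank M_v\le b_v\le p/q$ and $\sum_vb_v=p$. The diagonal entries of $G_v$ equal $D_v$, and those of $M_v$ equal $b_v$. We drop the subscript $v$ from $G$, $D$ and $Q$.

\emph{Step 1: most left vertices are good.} Let $Y$ have zero diagonal and entries $Y_{ij}=G_{ij}^2-D$ for $i\ne j$. Put $\kappa=4k\Lambda$ and $\gamma=\vartheta^2/(16\cdot10^6\kappa^2\Lambda^3)$. Call $v$ \emph{good} if
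\[
\max_{i\ne j}G_{ij}^2\le\kappa D\qquad\text{and}\qquad\|Y\|\le\gamma Dp .
\]
This depends only on the hash functions of the right vertices. For $i\ne j$, Hoeffding's inequality gives $\Prob(|G_{ij}|>x)\le2e^{-x^2/(kD)}$. So the first condition fails with probability at most $n^2e^{-4\Lambda}\le e^{-2\Lambda}$. The same tail bound gives $\E Y_{ij}^4\le C(kD)^4$.

For the second condition we bound $\E\tr Y^4$. Let $Z_i=(e(u_{v'}(i)))_{v'\sim v}\in\R^D$. Since $\|Z_i\|^2=D$, we have
\[
Y_{ij}=\langle Z_iZ_i^T-I,\ Z_jZ_j^T-I\rangle\qquad(i\ne j).
\]
Let $\Gamma$ be the covariance operator of $Z_1Z_1^T$ on symmetric matrices. Its trace is at most $D^2$. The blocks $e_a$ of $Z_1$ are independent, centered and isotropic. For a symmetric matrix $A$ with blocks $A_{aa'}$, it follows that
\[
\mathrm{Var}(Z_1^TAZ_1)=\sum_a\mathrm{Var}(e_a^TA_{aa}e_a)+2\sum_{a\ne a'}\|A_{aa'}\|_F^2\le k\|A\|_F^2 .
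\]
Here we used $\E(e_a^TA_{aa}e_a)^2\le(k-1)\E\|A_{aa}e_a\|^2=(k-1)\|A_{aa}\|_F^2$. Thus $\|\Gamma\|\le k$.

Expand $\tr Y^4$ over closed walks. A walk on four distinct indices involves four independent vectors $Z_i$, so its expectation is $\tr\Gamma^4\le k^3D^2$. At most $2n^3$ other walks are nonzero, and each has expectation at most $C(kD)^4$ by H\"older's inequality. Since $n\le p$, $D\ge q(k-1)$ and $p\ge q^2(k-1)^2$,
\[
\Prob(\|Y\|>\gamma Dp)\le\frac{n^4k^3D^2+Cn^3k^4D^4}{(\gamma Dp)^4}\le\frac{Ck^2}{\gamma^4q^2}.
\]
By the assumptions on $q$ and $\Lambda$, a vertex is bad with probability at most $\vartheta^2/8$. By Markov's inequality, with probability at least $1-\vartheta/2$,
\[
b:=\sum_{v\text{ good}}b_v\ge(1-\vartheta/4)p\ge(1+\vartheta/2)n .
\]

\emph{Step 2: the moment conditions.} Condition on hash functions of the right vertices for which this holds. The matrices $M_v$ are now independent, and $\E M_v=b_vI$. For $i\ne j$ and $i'\ne j'$, four-wise independence shows that $\E[Q_{ij}Q_{i'j'}]$ equals $k-1$ if $\{i,j\}=\{i',j'\}$, and $0$ otherwise. So for $0\preceq A\preceq I$,
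\[
\E[M_vAM_v]=b_v^2A+(k-1)\Big(A\circ G\circ G-D^2\diag(A_{ii})_i+\diag\Big(\sum_{j\ne i}G_{ij}^2A_{jj}\Big)_i\Big).
\]
By Schur's theorem, $A\circ G\circ G\preceq I\circ G\circ G=D^2I$. Therefore
\[
\E[M_vAM_v]\preceq2b_v^2I+(k-1)\diag\Big(\sum_{j\ne i}G_{ij}^2A_{jj}\Big)_i .
\]
Put $\mu=3\gamma p$, and note that $b_v\le p/q\le\gamma p$. For a good $v$, the right side is at most $b_v(2b_v+\kappa\tr A)I$, which proves \eqref{eq_mom2}. Next, multiply by $A$ and take the trace. Since
\[
\sum_{i\ne j}G_{ij}^2A_{ii}A_{jj}\le D(\tr A)^2+\|Y\|\sum_iA_{ii}^2\le D\tr A\,(\tr A+\gamma p),
\]
we obtain \eqref{eq_mom1}.

Finally, $\mu\le4\gamma b=(\vartheta/2)^2b/(10^6\kappa^2\Lambda^3)$. So Lemma~\ref{lem_general} applies to the good vertices, with $\vartheta/2$ in place of $\vartheta$. It fails with probability at most $2e^{-2\Lambda}\le\vartheta/2$. The sum over the good vertices has norm at most its trace, which is at most $np$. Adding the bad vertices cannot decrease $\lambda_{\min}$. \qed

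\section{Technical Proofs for Theorem~\ref{thm_jacobian}}\label{app_thm1}

The constant $C_0$ is chosen after all the others. Since $N\ge m\ge2^{C_0}$, we may assume that $m$ and $N$ exceed any fixed constant. Note also that $2^\Lambda\le N^2$.

Let $H^{\rm hid}$ consist of the columns of $H$ that belong to the hidden layers. We first construct a point $\bar w$ such that, with probability at least $1-\theta$,
\begin{equation}\label{eq_goal}
\begin{gathered}
\|\bar w\|\le N^{O(1)},\qquad\|h(\bar w)\|\le N^{O(1)}e^{-N/2},\qquad s_{\min}(H^{\rm hid}(\bar w))\ge N^{-O(1)},\\
h\text{ is $C^2$, with two derivatives bounded by $N^{O(1)}$, within distance $N^{-O(1)}$ of }\bar w.
\end{gathered}
\end{equation}
Replacing $\sigma$ by $a\sigma+b$ is compensated by a linear change of the parameters within each layer. This change and its inverse have norm at most $C\sqrt d$, so they preserve \eqref{eq_goal}. We may therefore assume that $\sigma$ itself satisfies (R) or (S).

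\subsection{Components}

Define the \emph{ideal activation} $\bar\sigma$ as follows. In case (R), $\bar\sigma(z)=z_+$. In case (S), $\bar\sigma=\sigma$ on $[-1,1]$ and $\bar\sigma(z)=\one[z>0]$ elsewhere. Call $z$ \emph{safe} if $|z|\ge N$ or, in case (S), if $|z|\le\frac12$. At safe points, $|\sigma-\bar\sigma|$ and $|\sigma'-\bar\sigma'|$ are at most $Ce^{-N/2}$. Within distance $\frac12$ of a safe point, $\sigma$ is $C^2$ and $|\sigma'|,|\sigma''|\le C$.

We describe $\bar w$ through the \emph{ideal network}, which uses $\bar\sigma$. It has three kinds of components. The input of each is an affine function of the previous layer. All their pre-activations are safe, and their outputs are affine functions of their neurons.

\emph{Gates.} A gate has an input $a$ with $|a|\ge2^{-2\Lambda-1}$ and outputs $\one[a>0]$. With $z=(N+1)2^{2\Lambda+1}a$, it is $\bar\sigma(z+1)-\bar\sigma(z)$ in case (R) and $\bar\sigma(z)$ in case (S). It uses at most two neurons. Any $\{0,1\}$-valued function of an integer $a\in\{0,\dots,r\}$ is an affine function of the $r$ quantities $\one[a\ge1],\dots,\one[a\ge r]$, with coefficients in $\{0,\pm1\}$.

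\emph{Wires.} A wire is one neuron with an input $|a|\le\frac12$. It outputs $\psi(a)=\bar\sigma(2N+a)-2N$ in case (R) and $\psi(a)=(\bar\sigma(a)-\frac12)/\sigma'(0)$ in case (S). In both cases $\psi(0)=0$, $\psi'(0)=1$ and $|\psi''|\le C$.

\emph{Groups.} A group has an input $u\in[k]$ and $k$ neurons, with pre-activations $z_r(u)$. It outputs $\sum_{r=1}^ka_r\bar\sigma(z_r(u))-a_0$, where
\[
\begin{array}{llll}
\text{(R):}&z_r(u)=N(2u-2r+1),&a_0=N/2,&a_1=\frac12,\quad a_r=(-1)^{r-1}\ \ (r\ge2),\\[2pt]
\text{(S):}&z_r(u)=N(u-r),&a_0=1/2,&a_r=(-1)^{r-1}\ \ (r\ge1).
\end{array}
\]
This output is zero for every $u\in[k]$. In case (R) this is \eqref{eq_cancel}, which follows from $\sum_{r\le u}(-1)^{r-1}(2u-2r+1)=u$. In case (S) it follows from $\sum_{r<u}(-1)^{r-1}+\frac12(-1)^{u-1}=\frac12$.

Define $k\times k$ matrices by $V_{ur}=\bar\sigma(z_r(u))$ and $V'_{ur}=a_r\bar\sigma'(z_r(u))$. If $J$ is the nilpotent lower shift, then
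\[
\begin{array}{lll}
\text{(R):}&V=N(I+J)(I-J)^{-2},&V'=(I-J)^{-1}\diag(a_r),\\[2pt]
\text{(S):}&V=\frac12(I+J)(I-J)^{-1},&V'=\sigma'(0)\diag(a_r).
\end{array}
\]
Since $\|(I+J)^{-1}\|\le k$, we have
\begin{equation}\label{eq_V}
\|V^{-1}\|\le Ck,\qquad\|V'^{-1}\|\le C .
\end{equation}

\subsection{The construction}

\emph{Names.} Draw $g\sim\mathcal N(0,I_{n_0})$ and an independent $\beta$ uniform on $[0,1]$. Put
\[
t_i=2^{3\Lambda}\big(\langle g,x^{(i)}\rangle+2^\Lambda\big)+\beta .
\]
Consider the event that $\|g\|\le N$ and that, for all $i$ and all $j\ne i$,
\[
0<t_i<2^{5\Lambda},\qquad|t_i-t_j|>1,\qquad\mathrm{dist}(t_i,\mathbb Z)\ge2^{-2\Lambda}.
\]
By Chebyshev's inequality and the bounded densities of $\langle g,x^{(i)}-x^{(j)}\rangle$ and $\beta$, it fails with probability at most
\[
n_0N^{-2}+n2^{-2\Lambda}+n^22^{-3\Lambda}/\delta+2n2^{-2\Lambda}\le\theta/2 .
\]
We condition on this event. The \emph{names} $\lfloor t_i\rfloor$ are then distinct integers with $5\Lambda$ bits.

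\emph{Layers $1$ to $L_0-3$: extracting the names.} A chain of wires, starting in layer $1$, carries $2^{-C_2\Lambda}t_i$. Each wire adds an error of at most $C2^{(10-2C_2)\Lambda}$, and there are $O(\Lambda)$ wires. For a large constant $C_2$, every wire in the chain therefore provides $t_i$ with error at most $2^{-2\Lambda-1}$. Moreover, the product of the values of $|\psi'|$ along any part of the chain is at most $2$.

Each of the layers $2,\dots,L_0-3$ extracts the next $s=\lceil\frac12\log_2m\rceil$ bits of the name, or all the remaining bits if there are fewer. Suppose that the known bits form a multiple $\tau$ of $2^j$ with $0<t_i-\tau<2^j$, and let $s'=\min\{s,j\}$. The next $s'$ bits are affine functions of the gates
\[
\one\big[t_i-\tau-r2^{j-s'}>0\big],\qquad1\le r<2^{s'} .
\]
The thresholds are integers. So these gates have the required margin and the correct value when $t_i$ is read from the wire. Each known bit $\xi$ is copied by the gate $\one[\xi-\frac12>0]$. A layer uses at most $4\sqrt m+10\Lambda+1\le m$ neurons. Since $(L_0-4)s\ge5\Lambda$, all bits are affine functions of layer $L_0-3$.

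\emph{Hash functions.} Layer $L_0-2$ computes all products of one or two bits by gates $\one[\xi+\xi'-\frac32>0]$. Every later layer copies these monomials by gates. There are at most $25\Lambda^2$ of them.

Let $k$ be the largest power of two with $k\le m^{1/8}$. For each group $v$, let the $\log_2k$ bits of $u_v(i)-1$ be independent uniformly random polynomials of degree at most two over $\mathbb F_2$, evaluated at the name of sample $i$. Different groups use independent polynomials.

Each $u_v$ is a hash function. Indeed, let $\xi_1,\dots,\xi_4$ be distinct names. Three distinct points of $\mathbb F_2^{5\Lambda}$ are affinely independent, so some affine function equals $1$ at $\xi_1$ and $0$ at $\xi_2,\xi_3$. Another equals $1$ at $\xi_1$ and $0$ at $\xi_4$. Their product isolates $\xi_1$. By symmetry, evaluation at up to four distinct names is a surjective linear map, and its value is uniform.

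Each bit of $u_v-1$ is a function of an integer sum of monomials, so it is an affine function of at most $25\Lambda^2$ gates. For a group in layer $l$, we place these gates in layer $l-1$. They use at most $50\Lambda^2\log_2k$ neurons.

\emph{Layers $L_0$ to $L$: groups.} Layer $l$ contains
\[
q_l=c\,\big\lfloor(1-\theta/16)\,n_l/(ck)\big\rfloor
\]
groups. Give $q_l/c$ of them each color $j\in[c]$. Every layer $l$ with $L_0<l\le L$ also contains $c$ wires, called \emph{accumulators}. The input of accumulator $j$ is the sum of the outputs of the groups of color $j$ in the previous layer, plus the output of the previous accumulator $j$ if there is one. The $j$-th output of the network is formed from layer $L$ in the same way. On the training inputs, all these sums are zero.

The components fit. In a layer $l\ge L_0-2$, the number of neurons used outside groups is at most
\[
50\Lambda^2+c+50\Lambda^2(\log_2k)\,m^{1/10}n_l/k\le\theta n_l/16,
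\]
by Assumption~\ref{ass_arch} and $k\ge m^{1/8}/2$. The same assumption gives
\begin{equation}\label{eq_ql}
(k-1)q_l\ge(1-\theta/8)n_l .
\end{equation}
Unused neurons get bias $N$. All weights not mentioned are zero, including all weights between groups. This defines $\bar w$ without reference to the data, and $\|\bar w\|\le N^{O(1)}$.

\subsection{The ideal Jacobian}

Let $\bar H$ be the Jacobian of the ideal network at $\bar w$. Consider the weight from neuron $r'$ of a group $v'$ in layer $l-1$ to neuron $r$ of a group $v$ in layer $l$. The latter neuron feeds only one chain of accumulators, and that chain has derivative $1$. The column of $\bar H$ for this weight therefore has, in row $(i,j)$, the entry
\[
\one[v\text{ has color }j]\ V'_{u_v(i),r}\,V_{u_{v'}(i),r'} .
\]
Let $E$ be the $k\times(k-1)$ matrix with rows $e(u)$ from the proof of Lemma~\ref{lem_hash}, so that $\|E\|=\sqrt k$. Multiply the $k^2$ columns of each pair $(v,v')$ by $(V'^{-1}E)\otimes(V^{-1}E)$, which has norm at most $Ck^2$ by \eqref{eq_V}. Discard all other columns. The entries of the pair in row $(i,j)$ become
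\[
\one[v\text{ has color }j]\ e(u_v(i))\otimes e(u_{v'}(i)).
\]
The Gram matrix of the resulting rows is block diagonal over $j$, with blocks
\[
S^{(j)}=\sum_{vv'\in\mathcal E_j}Q_v\circ Q_{v'} .
\]
Here $\mathcal E_j$ joins each group of color $j$ to all groups in the previous layer. This graph is bipartite, with the odd layers on the left.

We check the hypotheses of Lemma~\ref{lem_hash} with $\vartheta=\theta/(2c)$ and $q=\min_lq_l/c\ge m/(2ck)$. By \eqref{eq_count} and \eqref{eq_ql},
\[
(k-1)^2|\mathcal E_j|=\frac{(k-1)^2}c\sum_{l=L_0+1}^Lq_{l-1}q_l\ge(1-\theta/4)\frac Pc\ge(1+\theta/2)n .
\]
Every nonzero degree is at least $q$. A vertex in layer $l$ has degree at most $q_{l-1}+q_{l+1}$, where layers without groups count as zero. Since $|\mathcal E_j|\ge(q_l/c)(q_{l-1}+q_{l+1})$, every degree is at most $|\mathcal E_j|/q$. Finally, $q/k^5\ge m^{1/4}/(2c)\ge C\Lambda^{10}/\vartheta^5$.

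By a union bound over $j$, with probability at least $1-\theta/2$ all blocks satisfy $\lambda_{\min}(S^{(j)})\ge1/(16nd)$. In that case
\begin{equation}\label{eq_ideal}
s_{\min}(\bar H^{\rm hid})\ge\frac1{Ck^2\sqrt{nd}}\ge N^{-O(1)} .
\end{equation}
The total failure probability is at most $\theta$. The rest of the proof is deterministic.

\subsection{From the ideal network to the true one}

Fix a sample, and stack the pre-activations of layers $1,\dots,L+1$ into one vector $z$. The forward pass reads
\[
z=\bW(w)\sigma(z)+\bb(w).
\]
Here $\bW(w)$ is strictly block lower triangular, with blocks $W^{(2)},\dots,W^{(L+1)}$. The vector $\bb(w)$ contains the biases, with $W^{(1)}x^{(i)}$ added in the first block. On output coordinates we set $\sigma=\bar\sigma=0$, which changes nothing. Both $\bW$ and $\bb$ are linear in $w$, with $\|\bW(\Delta)\|\le\|\Delta\|$ and $\|\bb(\Delta)\|\le2\|\Delta\|$. Let $\bar z$ be the ideal pre-activations at $\bar w$, and put
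\[
\bar\bW=\bW(\bar w),\qquad\bar\bD=\diag\bar\sigma'(\bar z),\qquad\bar\bR=(I-\bar\bW\bar\bD)^{-1}.
\]

\emph{Step 1: $\|\bar\bR\|\le N^{O(1)}$, whatever the depth.} An entry of $\bar\bR$ is a sum over the directed paths between two neurons. Each edge contributes its weight times the value of $\bar\sigma'$ at its source.

Paths with an interior vertex in a gate contribute zero in total. In case (S), $\bar\sigma'$ vanishes at such a vertex. In case (R), the two neurons of a gate have equal incoming weights, equal derivatives and opposite outgoing weights, so these paths cancel in pairs.

The interior vertices of any other nonzero path are wires or group neurons. Each of these feeds at most one neuron outside the gates, and that neuron is a wire or an output. Such a path is thus determined by its endpoints and its first interior vertex. Its first and last edges contribute $N^{O(1)}$. The product over its other edges is at most $C$: the chain that carries $t_i$ gives at most $2$, an edge out of a group gives at most $C$, and accumulators give $1$. So every entry of $\bar\bR$ is at most $N^{O(1)}$, and so is its norm.

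Fix $K_0=N^{O(1)}$ that exceeds $N$, $\|\bar\bR\|$, $\|\bar\bW\|$ and $\|\bar\sigma(\bar z)\|$.

\emph{Step 2: pre-activations.} Let $w=\bar w+\Delta$. Put $\zeta=K_0e^{-N/2}+\|\Delta\|$, and assume that $\zeta\le K_0^{-5}$. Let $z$ be the true pre-activations at $w$, and let $\epsilon=z-\bar z$. Subtracting the two forward equations gives
\[
\epsilon=\bar\bR\Big(\bar\bW\big[\sigma(z)-\bar\sigma(\bar z)-\bar\bD\epsilon\big]+\bW(\Delta)\sigma(z)+\bb(\Delta)\Big).
\]
By triangularity, the first $l$ blocks of the right side involve only the first $l-1$ blocks of $z$. All hidden coordinates of $\bar z$ are safe. If $\|\epsilon_{<l}\|\le\frac12$, Taylor's formula therefore gives
\[
\|\epsilon_{\le l}\|\le C_3K_0^2\big(\zeta+\|\epsilon_{<l}\|^2\big)
\]
for a constant $C_3$. Since $(2C_3K_0^2\zeta)^2\le\zeta$, induction on $l$ shows that $\|\epsilon\|\le2C_3K_0^2\zeta<\frac12$. In particular, $z$ is a $C^2$ function of $w$ in this neighborhood.

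\emph{Step 3: derivatives.} Put $\bD=\diag\sigma'(z)$ and $\bR=(I-\bW(w)\bD)^{-1}$. By Step 2,
\[
\|\bW(w)\bD-\bar\bW\bar\bD\|\le CK_0^3\zeta\le1/(2K_0).
\]
Hence $\|\bR\|\le2K_0$ and $\|\bR-\bar\bR\|\le CK_0^5\zeta$. The first two derivatives of $z$ along a unit vector $\omega\in\R^d$ are
\[
\dot z=\bR\big(\bW(\omega)\sigma(z)+\bb(\omega)\big),\qquad
\ddot z=\bR\big(2\bW(\omega)\bD\dot z+\bW(w)(\sigma''(z)\circ\dot z\circ\dot z)\big).
\]
They have norms at most $CK_0^2$ and $CK_0^6$. Polarization and stacking over the samples give the second line of \eqref{eq_goal}.

Now take $\Delta=0$. The ideal output is zero, so Step 2 gives $\|h(\bar w)\|\le N^{O(1)}e^{-N/2}$. The ideal Jacobian is given by the formula for $\dot z$ with $\bar\bR$ and $\bar\sigma(\bar z)$. Therefore $\|H(\bar w)-\bar H\|\le N^{O(1)}e^{-N/2}$. Together with \eqref{eq_ideal}, this completes the proof of \eqref{eq_goal}.

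\subsection*{Proof of Theorem~\ref{thm_jacobian}}

By \eqref{eq_goal}, we can choose $K=N^{C_1}\ge N$ with the following properties. We have $\|\bar w\|\le K$ and $\|h(\bar w)\|\le Ke^{-N/2}$. On the ball of radius $1/K$ around $\bar w$, the map $h$ is $C^2$, $s_{\min}(H^{\rm hid})\ge1/K$, $\|H\|\le K$, and $H$ is $K$-Lipschitz.

Let $T$ be the diagonal map that divides the weights and biases of the output layer by $\alpha$, and put $w^{(0)}=T^{-1}\bar w$. Then $\|T\|\le1$, and
\[
h(w)=\alpha h(Tw),\qquad H(w)=\alpha H(Tw)T,\qquad H^{\rm hid}(w)=\alpha H^{\rm hid}(Tw).
\]
The map $T$ sends $\mathcal B$ into the ball around $\bar w$, so \eqref{eq_jac} follows. Finally, $\|w^{(0)}\|\le\alpha K$, and $\|h(w^{(0)})\|\le K^{11}e^{-N/2}\le1$ because $N$ is large. \qed

\section{Technical Proofs for Theorem~\ref{thm_convergence}}

We work on the event of Theorem~\ref{thm_jacobian}, which does not involve the labels or the losses. In (a) and (b), put $r_t=h(w^{(t)})-y$ and $H_t=H(w^{(t)})$. Then $F(w^{(t)})=\|r_t\|^2/(2n)$ and $\|r_0\|\le1+\sqrt nB\le K$. For $w,w'\in\mathcal B$, \eqref{eq_jac} gives
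\begin{equation}\label{eq_taylor}
\|h(w')-h(w)-H(w)(w'-w)\|\le\tfrac12\alpha K\|w'-w\|^2 .
\end{equation}

\subsection*{Proof of part (a)}

We show by induction that $w^{(t)}\in\mathcal B$ and $\|r_t\|\le(1-\frac12K^{-4})^t\|r_0\|$. The step from $w^{(t)}$ is $-H_t^Tr_t/(\alpha K)^2$, and its norm is at most $\|r_t\|/(\alpha K)$. The steps up to and including this one have total length at most $2K^4/\alpha<1/K$, so $w^{(t+1)}\in\mathcal B$. The eigenvalues of $H_tH_t^T/(\alpha K)^2$ lie in $[K^{-4},1]$. By \eqref{eq_taylor},
\[
\|r_{t+1}\|\le(1-K^{-4})\|r_t\|+\frac{\|r_t\|^2}{2\alpha K}\le\big(1-\tfrac12K^{-4}\big)\|r_t\| .
\]
This gives the rate. The path has finite length, so it converges, and its limit has zero loss. \qed

\subsection*{Proof of part (b)}

As long as $w^{(t)}\in\mathcal B$, the matrix $H_t$ has full row rank. So $H_tv^{(t)}=r_t$ and $\|v^{(t)}\|\le K\|r_t\|/\alpha$. Suppose that the residual has at least halved at each earlier step. Then the total length up to and including this step is at most $\varrho:=2K^2/\alpha<1/K$, and $w^{(t+1)}\in\mathcal B$. By \eqref{eq_taylor},
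\[
\|r_{t+1}\|\le\frac{K^3\|r_t\|^2}{2\alpha}=\frac{\|r_t\|^2}{2K^7}\le\frac{\|r_t\|}2,
\]
which closes the induction. Moreover, $\|r_1\|\le\frac12$ and $\|r_{t+1}\|\le\|r_t\|^2$. Hence $\|r_t\|^2\le2^{-2^t}$ for $t\ge1$. \qed

\subsection*{Proof of part (c)}

Put $\Psi(z)=\frac1n\sum_i\phi_i(z_i)$, and let $z_i^*$ minimize $\phi_i$ on the ball of radius $B$. The proof of (b), with labels $z^*$, gives a point $w^*$ with $h(w^*)=z^*$ and $\|w^*-w^{(0)}\|\le\varrho$.

Let $\|w-w^*\|\le\varrho$. Then $w\in\mathcal B$ and $\|h(w)-z^*\|\le\alpha K\varrho=2K^3$. It follows that
\[
\|\nabla\Psi(h(w))\|\le B+\|h(w)\|\le4K^3,\qquad\|\nabla F(w)\|\le4\alpha K^4 .
\]
By \eqref{eq_taylor} and convexity,
\[
\langle\nabla F(w),w-w^*\rangle\ge\langle\nabla\Psi(h(w)),h(w)-z^*\rangle-4K^3\cdot\tfrac12\alpha K\varrho^2\ge F(w)-\Psi(z^*)-8K^{-2}.
\]
Suppose that $F(w)>\Psi(z^*)+1/K$. Then this inner product is at least $1/(2K)$, while $\eta\|\nabla F(w)\|^2\le1/(2K)$. One step of gradient descent therefore decreases $\|w-w^*\|^2$ by at least $\eta/(2K)$. Starting from $w^{(0)}$, this can happen at most $2K\varrho^2/\eta=256K^{14}$ times in a row. Since $K\ge N$, the claim follows. \qed

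\section{Proofs of Corollary~\ref{cor_shapes} and Proposition~\ref{prop_lower}}

\subsection*{Proof of Corollary~\ref{cor_shapes}}

(a) We have $P=(L-L_0)m^2$ and $d\le(L+1)m(m+1)$. So $P\ge(1-\theta/4)d\ge(1+\theta)nc$.

(b) Take $m=\lceil n^{1/4}\rceil$ and $\gamma=\min\{1/(8C_0),1/40\}$. For large $n$, we have $m\ge(c\Lambda/\theta)^{C_0}$ and $L_0=O(a)$. Put $M=\lceil\sqrt{(1+\theta)nc}\,\rceil$. Start with $L_0$ layers of width $m$. Add $O(1)$ layers whose widths increase, by factors of at most $m^{1/10}$, to $\lceil M/m^{1/10}\rceil$. Finish with two layers of width $M$. Assumption~\ref{ass_arch} holds. The network has $M^2+O(n^{1-1/40})$ parameters and $2M+o(\sqrt n)$ neurons. \qed

\subsection*{Proof of Proposition~\ref{prop_lower}}

(a) A locally Lipschitz map from a space of dimension below $nc$ into $\R^{nc}$ has an image of measure zero. This settles the case $d<nc$. For collinear inputs, the first layer affects $h$ through only $2n_1$ numbers. Also, $\sum_{l=2}^Ln_{l-1}n_l$ is at most the total width of the odd layers times that of the even layers, hence at most $U^2/4$. So $h$ is a locally Lipschitz function of at most $U^2/4+(c+2)U+c$ numbers.

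For (b) and (c), note that for a fixed activation pattern the $c$ Jacobian rows of a sample are affine functions of its input. For collinear inputs, $\rank H$ is thus at most $2c$ times the number of patterns that occur.

(b) Let $\angle(a,a')$ denote the angle between two vectors, with the value $\pi$ if one of them is zero. For a Gaussian matrix $W$ with $m$ rows, we claim that
\begin{equation}\label{eq_angle}
\E\,\angle\big((Wa)_+,(Wa')_+\big)\le\angle(a,a')+2\pi m2^{-m}.
\end{equation}
This is trivial unless $a$ and $a'$ are linearly independent. In that case, let $\xi(s)$ be the unit speed arc between their directions. The plane $W\,\mathrm{span}(a,a')$ almost surely meets $2m$ of the $2^m$ orthants. By symmetry, it meets the negative one with probability $2m2^{-m}$. Outside this event the curve $(W\xi(s))_+$ almost surely avoids zero, and the angle is at most its spherical length.

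At each $s$, the vectors $W\xi(s)$ and $W\xi'(s)$ are independent and identically distributed Gaussians. Given that $j\ge2$ coordinates are active, the angular speed is a ratio $\chi_{j-1}/\chi_j$ of independent chi variables, whose mean is $1$. For $j=1$ the speed is zero. Integrating over $s$ proves \eqref{eq_angle}.

Order the inputs along the line. The angles between consecutive inputs sum to at most $\pi$. By \eqref{eq_angle} and $2^m\ge2nmL$, the corresponding sum in every layer has mean at most $2\pi$. A Gaussian neuron takes different states on $a$ and $a'$ with probability at most $\angle(a,a')/\pi$. So the expected number of patterns is at most $1+2mL\le3mL$.

(c) Fix a unit vector $a$. On an interval of the line $\R a$ where the earlier layers have a constant pattern, each neuron of the next layer changes state at most once. For every $w$, the line therefore has fewer than $\prod_l(n_l+1)$ breakpoints. Take $x^{(i)}=(s+i\delta)a$ with $s$ uniform on $[-1,0]$. The segment spanned by these inputs contains a breakpoint with probability at most $n\delta\prod_l(n_l+1)$. By Fubini's theorem, some fixed $s$ satisfies the same bound over the randomness of $w$. \qed

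\begin{thebibliography}{99}\small

\bibitem[Abbe and Sandon(2020)]{AS}
E.~Abbe and C.~Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.

\bibitem[Ahlswede and Winter(2002)]{AW}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48(3), 2002.

\bibitem[Allen-Zhu et~al.(2019)]{ALS}
Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.

\bibitem[Benigni and Paquette(2025)]{BP}
L.~Benigni and E.~Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036, 2025.

\bibitem[Bhatia(1997)]{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

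\bibitem[Bombari et~al.(2022)]{BAM}
S.~Bombari, M.~H. Amani, and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. In \emph{NeurIPS}, 2022.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chatterjee(2022)]{Chatterjee}
S.~Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

\bibitem[Chenakkod et~al.(2024)]{CDDR}
S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson. Optimal embedding dimension for sparse subspace embeddings. In \emph{STOC}, 2024.

\bibitem[Chizat et~al.(2019)]{COB}
L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem[Daniely(2020)]{Daniely}
A.~Daniely. Neural networks learning and memorization with (almost) no over-parameterization. In \emph{NeurIPS}, 2020.

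\bibitem[Dietzfelbinger and Pagh(2008)]{DP}
M.~Dietzfelbinger and R.~Pagh. Succinct data structures for retrieval and approximate membership. In \emph{ICALP}, 2008.

\bibitem[Du et~al.(2019)]{Du}
S.~Du, J.~Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.

\bibitem[Ge et~al.(2019)]{GWZ}
R.~Ge, R.~Wang, and H.~Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv preprint, 2019.

\bibitem[Hanin and Rolnick(2019)]{HR}
B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks. In \emph{ICML}, 2019.

\bibitem[Huang(2003)]{Huang}
G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Transactions on Neural Networks}, 14(2), 2003.

\bibitem[Kawaguchi and Huang(2019)]{KH}
K.~Kawaguchi and J.~Huang. Gradient descent finds global minima for generalizable deep neural networks of practical sizes. In \emph{Allerton}, 2019.

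\bibitem[Madden and Thrampoulidis(2024)]{MT}
L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. \emph{SIAM Journal on Mathematics of Data Science}, 2024.

\bibitem[Montanari and Zhong(2022)]{MZ}
A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics}, 50(5), 2022.

\bibitem[M\"uller et~al.(2022)]{Mueller}
T.~M\"uller, A.~Evans, C.~Schied, and A.~Keller. Instant neural graphics primitives with a multiresolution hash encoding. \emph{ACM Transactions on Graphics}, 41(4), 2022.

\bibitem[Nguyen et~al.(2022)]{NTvD}
L.~M. Nguyen, T.~H. Tran, and M.~van Dijk. Finite-sum optimization: A new perspective for convergence to a global solution. arXiv preprint, February 2022.

\bibitem[Nguyen(2021)]{Ng21}
Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. In \emph{ICML}, 2021.

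\bibitem[Nguyen and Mondelli(2020)]{NM}
Q.~Nguyen and M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. In \emph{NeurIPS}, 2020.

\bibitem[Oymak and Soltanolkotabi(2019)]{OS}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{ICML}, 2019.

\bibitem[Tsipory et~al.(2026)]{Tsipory}
M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

\bibitem[Vardi et~al.(2022)]{VYS}
G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. In \emph{ICLR}, 2022.

\bibitem[Yang and Yang(2026)]{YY}
X.~Yang and Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

\bibitem[Yun et~al.(2019)]{YSJ}
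C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.

\bibitem[Zou and Gu(2019)]{ZG}
D.~Zou and Q.~Gu. An improved analysis of training over-parameterized deep neural networks. In \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
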